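# Uniform Consistency of Nodewise Likelihood Maximizers with Continuous Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang and Xu (2017) pass from a mean square bound to a uniform bound for continuous node labels by using one property of the maximum likelihood estimator (MLE): no single label can be improved. We ask how dense a network must be for this property to force uniform consistency, and we answer the question in the noisy sorting model. Let $d$ be the average degree and $p>1/2$ the probability that a comparison is correct. The MLE has uniform error $O(\log n/d)$. Now consider all rankings that no single move improves by more than a logarithmic tolerance. Each has nearly optimal mean square error, but their threshold for uniform consistency is, up to a power of $\log n$,
$$d_*=\exp\sqrt{2\log\lambda\,\log n},\qquad \lambda=\frac{2p+1}{2p-1}.$$
For noiseless comparisons, a threshold $\exp\Theta(\sqrt{\log n})$ persists at zero tolerance.

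## 1 Introduction

Uniform consistency in network models is usually proved in two steps. A global argument shows that most labels are estimated well. A local argument then shows that the remaining errors could be corrected with a gain in likelihood. With finitely many communities this succeeds once $d/\log n\to\infty$ (Bickel and Chen, 2009; Zhao et al., 2012). The local step also underlies refinement algorithms (Gao et al., 2017).

Liu et al. (2017) carried this scheme over to continuous labels. In their local step (Theorem 2.6), the MLE enters only through the fact that changing one label does not increase the likelihood. Their simulations likewise update one label at a time until a stopping criterion is met. They obtain uniform consistency at polynomial degree and suspect that no power of $\log n$ suffices. Later work gives uniform bounds for the MLE in smooth inner product models (Li et al., 2023; Tian et al., 2026).

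This suggests a question about the local step itself. *At what degree is every labeling that cannot be improved one node at a time uniformly consistent?*

We study it in the noisy sorting model, where an edge reports with error which of two labels is larger. When all pairs are compared, Braverman and Mossel (2008) proved that the MLE misplaces every node by $O(\log n)$ ranks. For sparse comparisons, Mao et al. (2018) showed that the minimax average error has order $1/d$. Under sampling with replacement, they also gave a multistage algorithm whose uniform error is within logarithmic factors of this. Rankings that are optimal under single moves are the local median orders of Havet and Thomassé (2000), and such moves are used in ranking algorithms (Kenyon-Mathieu and Schudy, 2007). We know of no earlier determination of the uniform error of these rankings, or of the MLE on sparse graphs.

### 1.1 Outline

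Section 2.1 treats the MLE. Section 2.2 gives matching bounds for nodewise maximizers, and Section 2.3 treats zero tolerance. Section 3 concludes, and Section 4 contains the proofs.

### 1.2 Model description

The nodes have distinct labels $\eta_i\in[0,1]$. Each pair is compared independently with probability $\mu=\mu_n\in[1/n,1]$. The larger label wins with a fixed probability $p\in(1/2,1]$, independently over pairs. If $p=1$ we assume $\mu\le1/2$. Put $Y_{ij}=1$ if $j$ beats $i$, $Y_{ij}=-1$ if $i$ beats $j$, and $Y_{ij}=0$ if they are not compared.

This has the form $\mathbb P(Y_{ij}=y)=\mu f(y;\eta_i,\eta_j)$, $y\ne0$, used by Liu et al. (2017). The kernel has a jump, so it falls outside their smoothness assumption.

Only the order of the labels is identifiable, so we take $\eta_i=i/n$. An estimate is a *ranking* $\pi$, a permutation that puts node $i$ at position $\pi_i$. An edge is *forward* if its winner is placed above its loser, and *backward* otherwise. Let $H(\pi)$ be the number of forward edges. For $p<1$ the log likelihood is an increasing affine function of $H$. For all $p$, the MLEs are the maximizers of $H$.

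A ranking is **$\tau$-stable** if removing one node and reinserting it elsewhere never increases $H$ by more than $\tau$. Equivalently, for all $i$ and $u$,
$$\sum_{j:\,u\le\pi_j<\pi_i}Y_{ij}\le\tau,\qquad \sum_{j:\,\pi_i<\pi_j\le u}Y_{ij}\ge-\tau. \tag{1}$$
These are the rankings at which coordinate ascent with tolerance $\tau$ stops.

### 1.3 Notations

Write
$$q=1-p,\quad \gamma=p-q,\quad \lambda=\frac{2p+1}{2p-1}\ge3,\quad d=n\mu,\quad s=1/\mu,\quad L=\log n.$$
The *displacement* of $i$ is $e_i=|\pi_i-i|$, and its *span* is the closed interval between $i$ and $\pi_i$. Put $\Delta(\pi)=\max_ie_i$, so that the uniform error of the labels is $\Delta(\pi)/n$.

Let $N_\pm(U,W)$ count the pairs $(i,j)\in U\times W$ with $Y_{ij}=\pm1$, and let $\bar N_\pm(U,W)$ be its expectation for fixed sets. Let $\deg(i,W)$ be the number of neighbors of $i$ in $W$. Intervals of nodes are intersected with $\{1,\dots,n\}$.

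Constants $c,C>0$ depend only on $p$, and $n$ is large. "With high probability" (w.h.p.) means with probability tending to one. Arguments *by symmetry* reverse both the order of the nodes and all outcomes.

## 2 Main Result

### 2.1 The maximum likelihood estimator

**Theorem 2.1.** *W.h.p. every MLE $\hat\pi$ satisfies $\Delta(\hat\pi)/n\le C\log n/d$.*

This extends the bound of Braverman and Mossel (2008) to every density. The scale $\log n/d$ is the natural limit. Indeed, if $d\ge L$ and $\mu\le1/2$, then w.h.p. some node meets none of the next $sL/4$ nodes, and moving it past them leaves the likelihood unchanged.

### 2.2 Nodewise maximizers

Put
$$\Lambda=s\exp\sqrt{2\log\lambda\,\log s}.$$

**Theorem 2.2.** *W.h.p. every $(\log n)^2$-stable ranking satisfies*
$$\Big(\frac1n\sum_ie_i^2\Big)^{1/2}\le Cs(\log n)^{20},\qquad \Delta(\pi)\le\Lambda(\log n)^{21}.$$

No initial accuracy is assumed. For example, when $\mu=1$ and $p<1$, every local median order has polylogarithmic displacement. We have not optimized the powers of $\log n$.

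**Theorem 2.3.** *There are $c,C_0>0$ such that w.h.p. some $(C_0\log n)$-stable ranking satisfies $\Delta(\pi)\ge c\min\{n,\Lambda\}$.*

A logarithmic tolerance is what is needed to admit the true ranking. That ranking is $CL$-stable by (5) below. For $p<1$ and $d\ge CL$ it is not $o(L)$-stable, because w.h.p. some node beats its next $cL$ neighbors.

**Corollary 2.4.** *Let $C_0\log n\le\tau\le(\log n)^2$ and $d_*=\exp\sqrt{2\log\lambda\,\log n}$.*

1. *If $d\ge d_*(\log n)^{22}$, then w.h.p. all $\tau$-stable rankings have uniform error $o(1)$.*
2. *If $d\le d_*$, then w.h.p. some $\tau$-stable ranking has uniform error at least $c$.*

This follows because $\Lambda/n\le d_*/d$ always, while $d\le d_*$ gives $\sqrt{\log s}\ge\sqrt L-C$ and hence $\Lambda\ge cn$.

The mechanism is amplification of errors. If about $\mu t$ neighbors of a node are suitably displaced by $t/\lambda$, they can hold it at displacement $t$. They can be held in turn by their own neighbors. A tree with $k$ such levels multiplies the error by $\lambda^k$ and uses roughly $\lambda^{k^2/2}$ nodes, and there is room for roughly $s$ nodes.

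### 2.3 Zero tolerance

**Theorem 2.5.** *Let $p=1$ and $\mu\to0$. W.h.p. some $0$-stable ranking satisfies*
$$\Delta(\pi)\ge c\min\{n,\ s\,e^{c\sqrt{\log s}}\}.$$

Together with Theorem 2.2, this places the threshold for exact nodewise maximizers at $\exp\Theta(\sqrt{\log n})$ when $p=1$. For $p<1$ and zero tolerance we prove only the upper bound.

**Question 2.6.** Does Theorem 2.3 hold with tolerance zero?

## 3 Conclusion

In noisy sorting, the MLE is uniformly consistent once $d/\log n\to\infty$, as with discrete labels. Nodewise optimality up to a logarithmic tolerance needs a degree beyond every power of $\log n$, although it already gives nearly optimal mean square error. Thus a gap of the kind suspected by Liu et al. (2017) does occur for a kernel with a jump, and it lies in the local step. Our lower bounds show that bad stopping points exist. They do not show that a particular initialization reaches one.

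## 4 Proof

### 4.1 Two lemmas

**Lemma 4.1.** *W.h.p., for all nodes $i$, intervals $I$ and sets $U,W$, with $m=|U|+|W|$,*
$$|N_\pm(i,I)-\bar N_\pm(i,I)|\le C\big(\sqrt{\mu|I|L}+L\big), \tag{2}$$
$$|N_\pm(U,W)-\bar N_\pm(U,W)|\le C\big(\sqrt{\mu|U||W|mL}+mL\big). \tag{3}$$

*Proof.* Each count is a sum of independent Bernoulli variables, one for each unordered pair. Apply Bernstein's inequality and a union bound. There are at most $n^3$ choices in (2), and at most $(2n)^m$ in (3) for each $m$. ∎

We work on this event. By (3), $\sum_{i\in U}\deg(i,W)\le C(\mu|U||W|+mL)$. Hence, for a large enough $C$,
$$a\ge C(\mu|W|+L)\quad\Longrightarrow\quad\#\{i:\deg(i,W)\ge a\}\le CL|W|/a. \tag{4}$$
Since $\mathbb EY_{ij}=\gamma\mu\operatorname{sgn}(j-i)$, (2) gives
$$\sum_{j\in I}Y_{ij}\ge-CL\ \text{ if $I$ is above $i$},\qquad\sum_{j\in I}Y_{ij}\le CL\ \text{ if $I$ is below $i$}. \tag{5}$$

**Lemma 4.2.** *Let $\pi$ be $\tau$-stable and $t=e_i\ge2D>0$. Let $W$ contain every $j$ with $e_j>D$ whose span meets that of $i$. Then*
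$$\deg(i,W)\ge\gamma\mu(t-\lambda D)-\tau-C\big(\sqrt{\mu tL}+L\big).$$

*Proof.* By symmetry let $\pi_i=i+t$. Take $j\notin W$. If $j\in[i+D,i+t-D)$, then $\pi_j\in[i,i+t)$. If $\pi_j\in[i,i+t)$, then $j\in[i-D,i+t+D]$. So (1) with $u=i$ gives
$$\tau\ge N_+\big(i,[i+D,i+t-D)\big)-N_-\big(i,[i-D,i+t+D]\big)-\deg(i,W).$$
Up to rounding, the difference of the two counts has mean at least
$$\mu\{p(t-2D)-pD-q(t+D)\}=\gamma\mu(t-\lambda D).$$
Now apply (2). ∎

### 4.2 Proof of Theorem 2.1

First let $p<1$. Lemma 4.2 says that a badly placed node has many badly placed neighbors. We show that near-maximizers of $H$ can displace very few sets of nodes, so a random neighborhood is unlikely to contain one. The idea of studying near-optimal solutions by adding edges that favor them comes from work on maximum cuts (Brightwell et al., 2012; Hoshen et al., 2024).

Suppose that an MLE has $\Delta(\hat\pi)=t$ with $K:=\mu t\ge AL$. Here $A$ is a large constant, on which the constants $C$ do not depend. By symmetry let $\hat\pi_i=i+t$. Put $D=t/(2\lambda)$ and $I=[i-4t,i+4t]$.

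**Step 1: few nodes of $I$ are displaced.** Fix a sequence of $h$ distinct nodes with $N$ inversions. By Chernoff's bound, the probability that sorting it fails to increase its number of forward edges is at most $\exp\{-(\sqrt p-\sqrt q)^2\mu N\}$. There are at most $n^h$ sequences. So w.h.p., for all $h$, every sequence not improved by sorting has $N\le ChsL$.

Apply this to the nodes that $\hat\pi$ places in $[i-8t,i+8t]$. A node $j\in I$ belongs to at least $e_j$ inversions, all with nodes placed within $2t$ of $\hat\pi_j$. Therefore
$$\#\{j\in I:e_j>D/10\}\le CsL\le\varepsilon t,\qquad\varepsilon=C/A. \tag{6}$$

**Step 2: removing node $i$.** Fix $i$ and $t$. Let $\mathcal R$ be the deterministic set of rankings that satisfy $\pi_i=i+t$, $\Delta(\pi)\le t$ and (6). Let $G$ be the data on pairs not containing $i$, and let $H_G$ count its forward edges.

Call $G$ *regular* if every node of $I$ has at most $10K$ neighbors in $I$, and every $j$ beats at most $D/5$ nodes of $[j+D/3,j+2D/3]$. By (2), $G$ is regular and $\deg(i,I)\le10K$. Each node outside $I$ is on the same side of $i$ in all rankings of $\mathcal R$. So $\pi=\hat\pi$ satisfies
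$$\pi\in\mathcal R,\qquad H_G(\pi)\ge\max_{\mathcal R}H_G-10K. \tag{7}$$

By Lemma 4.2, $i$ has at least $\gamma K/4$ neighbors $j$ with $|j-i|\le2t$ and $e_j>D$. At least $k=\lceil\gamma K/8\rceil$ of them are displaced in the same direction. We treat the upward direction. The downward one is the same with the intervals and outcomes mirrored.

For regular $G$, call a tuple $(j_1,\dots,j_k)$ of distinct nodes of $[i-2t,i+2t]\setminus\{i\}$ *cheap* if some $\pi$ satisfying (7) has $\pi_{j_a}>j_a+D$ for all $a$. Let $X$ be the number of cheap tuples, with $X=0$ for irregular $G$. The edges at $i$ are independent of $G$. So the event under consideration has probability at most $\mu^k\,\mathbb EX/k!$.

**Step 3: counting cheap tuples.** Put $F=\lceil160/\gamma\rceil$. Given $G$ and a cheap tuple, fix a witness $\pi$. For each $j_a$ choose an ordered list of $F$ distinct *targets* in $[j_a+D/3,j_a+2D/3]$ that are not beaten by $j_a$ and have displacement at most $D/10$ under $\pi$. Regularity and (6) leave at least $(D/20)^F$ lists.

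Overwrite these $kF$ distinct pairs so that each $j_a$ beats its targets. Call the result $G'$. We obtain a sequence of $k$ stars in $G'$, each with a center and $F$ ordered leaves in $I$. Every node of $I$ has at most $12K$ neighbors in $I$ in $G'$.

Let $\pi'$ be a maximizer of $H_{G'}$ over $\mathcal R$, chosen as a function of $G'$ alone. All new edges are forward under $\pi$. Each one that is backward under $\pi'$ lowers $H(\pi')-H(\pi)$ by at least one as we pass from $G$ to $G'$. The others leave this difference unchanged. By (7), at most $10K$ new edges are backward under $\pi'$.

Since $10K/F\le k/2$, at least $k/2$ stars contain an edge that is forward under $\pi'$. The winner of such an edge is at least $D/3$ true ranks below its loser. So one endpoint lies in
$$W=\{j\in I:|\pi'_j-j|>D/10\},\qquad|W|\le\varepsilon t.$$

Given $G'$, there are at most $9t(12K)^F$ stars, and at most $(F+1)\varepsilon t(12K)^F$ of them meet $W$. Given $G'$ and the stars, the graphs $G$ that could have produced them have total probability at most $\mathbb P(G')(q\mu)^{-kF}$. Double counting gives
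$$(D/20)^{kF}\,\mathbb EX\le(q\mu)^{-kF}\,2^k\{(F+1)\varepsilon\}^{k/2}\{9t(12K)^F\}^k.$$
As $K/(\mu D)=2\lambda$, this says $\mathbb EX\le(C\sqrt\varepsilon\,t)^k$. Hence, for large $A$,
$$\mu^k\,\mathbb EX/k!\le(C\sqrt\varepsilon)^k\le e^{-k}\le n^{-3}.$$
A union bound over $i$, $t$ and the directions finishes the case $p<1$.

**The case $p=1$.** Here all edges are forward under an MLE, and a standard calculation applies (cf. Simon et al., 1993). We have $\hat\pi_i\le i+M_i$, where $M_i$ counts the $j>i$ not reached from $i$ by an increasing path.

Put $a=1-\mu$ and scan upward from $i$. When $m$ nodes have been reached, counting $i$, the next node is missed with probability $a^m$. So $M_i$ is dominated by a sum of independent geometric variables, and
$$\mathbb E\,a^{-M_i/2}\le\prod_{m\ge1}\frac{1-a^m}{1-a^{m-1/2}}\le\frac1{1-\sqrt a}\le2s.$$
Thus $\mathbb P(M_i>8sL)\le2n^{-3}$. A union bound and symmetry finish the proof. ∎

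### 4.3 Proof of Theorem 2.2

Assume $n\ge sL^{20}$, as otherwise there is nothing to prove. For an $L^2$-stable ranking put
$$\Phi(D)=\max_{u\in\mathbb R}\#\{i:e_i>D\text{ and the span of $i$ contains }u\}.$$
By placing points at most $D$ apart, including both endpoints, we see that for any interval $J$ of length $T$,
$$\#\{i:e_i>D\text{ and the span of $i$ meets }J\}\le(T/D+2)\Phi(D). \tag{8}$$

Put $\lambda_n=(1+1/L)\lambda$. The next lemma is a multiscale form of the expansion argument that Liu et al. (2017) use for discretized labels.

**Lemma 4.3.** *If $\mu D\ge L^{10}$ and $\Phi(D)\le D/L^2$, then $\Phi(\lambda_nD)\le L^4\Phi(D)/(\mu D)$.*

*Proof.* Fix $u$ and $T=2^k\lambda_nD$ with $k\ge0$. Let $U$ be the set of nodes with $T<e_i\le2T$ whose span contains $u$. Let $W$ be the set of nodes with $e_j>D$ whose span meets $[u-2T,u+2T]$. By (8),
$$|W|\le6T\Phi(D)/D\le6T/L^2.$$
By Lemma 4.2, each $i\in U$ has $\deg(i,W)\ge\gamma\mu T/(4L)$. So (4) gives $|U|\le CL^2\Phi(D)/(\mu D)$. Sum over the $O(L)$ values of $k$ with $T\le n$. ∎

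To start this recursion we must exclude rankings that are wrong in the bulk. Expectations alone cannot do this. If the lower and upper halves of the true order are perfectly interleaved, no single move gains more than $\mu$ in expectation. We show that interleaving is the only obstruction, and that fluctuations destroy it.

**Lemma 4.4.** *W.h.p., for every $L^2$-stable ranking and every $D=2^{-k}n\ge sL^{20}$ with integer $k\ge0$,*
$$\Phi(D)\le D/L^3\quad\Longrightarrow\quad\Phi(D/2)\le D/(2L^3).$$

*Proof.* Put $b=\lceil sL^8\rceil$, $w=\lceil L\rceil b$ and $\theta=1/(4\lambda)$.

**Step 1: ordinary nodes.** Cut the positions into blocks of length $b$, the last possibly shorter. Identify each block with the nodes placed in it. Call $i$ *ordinary* if
$$|N_\pm(i,W)-\bar N_\pm(i,W)|\le\mu b/L$$
for both signs and every block $W$ within distance $2w$ of $\pi_i$. Call the other nodes *exceptional*.

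If $h\le b$ nodes violate this bound in the same way for one block, then (3) gives $h\mu b/L\le C(b\sqrt{\mu hL}+bL)$. Thus $h\le CsL^3\le CbL^{-5}$. Each block is near $O(L)$ others, so it contains at most $b/L^3$ exceptional nodes.

Let $i$ be ordinary. On any interval of positions within $2w$ of $\pi_i$, its counts differ from their means by $O(\mu b)$. This includes the contribution of the two partial blocks. By (1), there is a constant $C_1$ with the following property.

(∗) For $h\le2w$, the $h$ positions just above an ordinary node $i$, if they exist, contain at least $h/2-C_1b$ ordinary nodes larger than $i$. The symmetric statement holds below $i$.

**Step 2: two increasing streams.** Define
$$\beta(u)=\max\{i\text{ ordinary}:\pi_i\le u\},\qquad\alpha(u)=\min\{i\text{ ordinary}:\pi_i>u\}.$$
By (∗), the node $\beta(u)$ is placed within $O(b)$ of $u$. Otherwise a larger ordinary node would also have position at most $u$.

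Apply (∗) to $\beta(u)$ once more. The positions $(u,u+w]$ contain at least $w/2-C_1b$ ordinary nodes from $(\beta(u),\beta(u+w)]$. Call the ordinary nodes of this kind *upper*. Symmetrically, these positions contain at least $w/2-C_1b$ ordinary nodes from $[\alpha(u),\alpha(u+w))$, which we call *lower*. These statements hold whenever $\beta(u)$ and $\alpha(u+w)$ exist.

Suppose that an ordinary node $i_0$ has $e_{i_0}>\theta D$. By symmetry let $i_0>\pi_{i_0}+\theta D$. Put
$$M=\lfloor\theta D/(2w)\rfloor,\qquad u_k=\pi_{i_0}+kw.$$
For $1\le k\le M$, let the *cell* $V_k$ be the set of nodes placed in $(u_{k-1},u_k]$. Let $V_k^+$ and $V_k^-$ be its upper and lower nodes.

Clearly $\beta(u_0)\ge i_0$. We claim that $\alpha(u_M)<i_0$. At least $\theta D/3-1$ nodes $j\le u_M+\theta D/3<i_0$ have $\pi_j>u_M$. By (8), at most $3\Phi(D)$ of them have $e_j>D$. The others are placed in $(u_M,u_M+2D]$, where only $O(D/L^3)$ nodes are exceptional. So one of them is ordinary, which proves the claim.

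Thus all upper nodes exceed $i_0$ and all lower nodes are less than $i_0$. Each $V_k^\pm$ has at least $w/3$ members, and only $O(w/L)$ nodes of $V_k$ belong to neither.

**Step 3: there are few such patterns.** The pattern $\big(i_0,(V_k,V_k^+,V_k^-)_{k\le M}\big)$ is determined by the following data.

- The numbers $i_0$, $u_0$ and all $\alpha(u_k),\beta(u_k)$. There are at most $n^{2M+4}=e^{O(D)}$ choices.
- For each node of $[u_0-D,u_0+2D]$, whether it is upper, lower or neither. The cell of an upper or lower node can then be read from the values of $\beta$ or $\alpha$. There are $e^{O(D)}$ choices.
- The name, cell and type of each remaining member of the cells. By Step 2 and (8) there are $O(D/L)$ such nodes, so there are $e^{O(D)}$ choices.

The pattern therefore belongs to a deterministic family of size at most $e^{C_2D}$. We keep in this family only patterns with disjoint cells of size $w$ that have the properties stated at the end of Step 2.

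**Step 4: each pattern is unlikely.** Let $R$ be a large constant integer. For $1\le r\le R$ put $m_r=\lceil L^{9+r/R}\rceil$. Since $M\ge cL^{11}$, we have $m_R=o(M)$. For $1\le k<M-m_r$ put
$$W_{k,r}=V_{k+1}\cup\dots\cup V_{k+m_r}.$$
An ordinary node has at most $2\mu w$ neighbors in its own cell. So (1) implies
$$\sum_{j\in W_{k,r}}Y_{ij}\ge-3\mu w\quad(i\in V_k^+),\qquad\sum_{j\in W_{k,r}}Y_{ij}\le3\mu w\quad(i\in V^-_{k+m_r+1}). \tag{9}$$

We bound the unconditional probability of (9) for a fixed pattern. If at least half the nodes of $W_{k,r}$ are at most $i_0$, the first sums have nonpositive mean. Otherwise the second sums have nonnegative mean. One of these alternatives holds for at least $RM/3$ pairs $(k,r)$. Say it is the first, the other being symmetric, and retain only the corresponding inequalities. There are at least $RMw/9$ of them.

The retained sums of node $i$ involve only pairs joining $i$ to later cells. They are therefore independent for different $i$.

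For one $i$, the sums are nested sums of bounded independent variables. Their variances are $(1-\gamma^2\mu)\mu wm_r\asymp L^9m_r$, and the ratios $m_{r+1}/m_r$ tend to infinity. By the central limit theorem, the standardized sums converge jointly to independent normals, uniformly over patterns and nodes. Moreover $\mu w\asymp L^9$ is negligible compared with each standard deviation. So a node with $h\le R$ retained inequalities satisfies them all with probability at most $(2/3)^h$ for large $n$.

Hence (9) has probability at most $(2/3)^{RMw/9}$. Since $Mw\ge\theta D/3$, we can choose $R$ so that this is at most $e^{-(C_2+1)D}$. Take a union bound over patterns, directions and $D$. We conclude that w.h.p., whenever $\Phi(D)\le D/L^3$, every ordinary node has $e_i\le\theta D$.

**Step 5: conclusion.** A node counted by $\Phi(\theta D)$ at $u$ either has $e_i>D$, or is exceptional and placed within $D$ of $u$. So $\Phi(\theta D)\le CD/L^3$. Lemma 4.3 gives
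$$\Phi(D/2)\le\Phi(\lambda_n\theta D)\le\frac{L^4}{\mu\theta D}\cdot\frac{CD}{L^3}\le\frac D{2L^3}.\qquad∎$$

Now start from $\Phi(n)=0$. Lemma 4.4 yields $D_0\in[sL^{20}/2,sL^{20})$ with $\Phi(D_0)\le D_0/L^3$. Put $D_k=\lambda_n^kD_0$. Lemma 4.3 gives $\Phi(D_{k+1})\le\lambda_n^{-k}\Phi(D_k)$, so
$$\Phi(D_k)\le D_0\lambda_n^{-k(k-1)/2}. \tag{10}$$
By (8), at most $3n\lambda_n^{-k(k-1)/2}$ nodes have $e_i>D_k$. Summing over $k$ gives $\sum_ie_i^2\le CnD_0^2$.

The right side of (10) is less than one once $(k-1)^2\log\lambda_n\ge2\log D_0$. Hence
$$\Delta(\pi)\le\lambda_n^2D_0\exp\sqrt{2\log\lambda_n\log D_0}.$$
Since $\log\lambda_n\log D_0\le\log\lambda\log s+O(\log L)$, this is at most $\Lambda L^{21}$. ∎

### 4.4 Proof of Theorem 2.3

Choose a large constant $A_0$ and then a much larger constant $A$. Put
$$t_0=AsL,\qquad D(t)=t/\lambda+A_0\sqrt{tsL},$$
so that $D(t)\le t/2$ for $t\ge t_0$. Let $T=c\min\{n,\Lambda\}$ with $c\le1/10$ small. If $T\le t_0$, then by (2) and (5) it suffices to move one node of the true ranking by $\lceil T\rceil$ places. So assume $T>t_0$.

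**The construction.** We give each node $v$ a real label $z_v$, and call $z_v-v$ its *offset*. We grow a tree $\mathcal T$ from the root $v_0=\lfloor n/2\rfloor$, which has offset $T$. Nodes outside $\mathcal T$ have offset zero.

A tree node whose offset $t$ satisfies $|t|\le t_0$ is a leaf. If $v$ has offset $t>t_0$, put $D=D(t)$. Reveal the pairs joining $v$ to the nodes $j=v+x$ not yet in $\mathcal T$ with $-2t\le x\le t+D$. Each neighbor found becomes a child of $v$, with label
$$z_j=v+\begin{cases}\min(x+D,\,t)&\text{if $v$ beats $j$},\\ x-D&\text{if $j$ beats $v$ and }x<t-D,\\ \max(x,\,t)&\text{if $j$ beats $v$ and }x\ge t-D.\end{cases} \tag{11}$$
Negative offsets are treated symmetrically. The children have offsets of size at most $D\le|t|/2$. So all the intervals explored lie in $[v_0-4T,v_0+4T]$.

Let $\pi$ order the nodes by label. Break ties so that tree edges between tied nodes are forward. This is possible because a forest has no cycle.

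**The size of the tree.** Offsets at depth $k$ have size at most $T_k$, where $T_0=T$ and $T_{k+1}=D(T_k)$. While $T_k>t_0$, these numbers at least halve at each step. So the factors $1+\lambda A_0\sqrt{sL/T_k}$ have bounded product, and $T_k\le CT\lambda^{-k}$.

By (2), a node at depth $k$ has at most $C_3\mu T\lambda^{-k}$ children. Therefore
$$|\mathcal T|\le2\prod_{k\ge0}\max\{1,C_3\mu T\lambda^{-k}\}\le2\exp\frac{\log^2(C_3\lambda\mu T)}{2\log\lambda}\le2s,$$
provided $c\le1/(C_3\lambda)$. In particular $\pi_{v_0}-v_0\ge T-2s\ge T/2$.

Every revealed edge is a tree edge, and the unrevealed pairs remain independent given the exploration. Since $\mu|\mathcal T|\le2$, w.h.p. every node has at most $L$ non-tree edges into $\mathcal T$.

**Stability.** Fix $v$, with offset $t$. In the *ideal arrangement* for $v$, all its neighbors in its explored interval follow (11), and all its other neighbors have offset zero. The actual arrangement differs from this only at the parent and at most $L$ other neighbors. So it suffices to bound the gain of $v$ by $CL$ in the ideal arrangement.

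If $|t|\le t_0$, nothing is explored from $v$, and the bound follows from (5) and $\deg(v,[v-t_0,v+t_0])\le CL$. By symmetry it remains to treat $t>t_0$. Crossing a neighbor tied with $v$ is a loss. Other ties among its neighbors affect the gain by $O(1)$.

In an upward move, $v$ crosses only nodes that beat it until it passes the label $v+t+D$. Beyond that point (5) applies. So the gain is at most $CL$.

A downward move to $v+a$, with $-2t+D\le a\le t$, gains
$$N_+\big(v,[v+a+D,v+t-D)\big)-N_-\big(v,[v+a-D,v+t+D]\big).$$
This is nonpositive if the first interval is empty. Otherwise, up to rounding, its mean increases for $a<-D$, is constant for $|a|\le D$, and decreases for $a>D$. The maximum of the mean is
$$\gamma\mu(t-\lambda D)=-(2p+1)A_0\sqrt{\mu tL}.$$
For large $A_0$ this outweighs the deviation allowed by (2).

Finally let $a<-2t+D$, so that $|a|\ge3t/2$. We may assume $v+a\ge1$. The gain is at most $\sum_{j\in[v+a,v+t]}Y_{vj}$, whose mean is at most $-\gamma\mu|a|/3+O(1)$. By (2) the gain is at most $CL$. ∎

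### 4.5 Proof of Theorem 2.5

Put $K=e^{c\sqrt{\log s}}$, $T=\min\{n/10,sK\}$ and $t_0=(s\log s)/10$. Grow a tree from $v_0=\lfloor n/2\rfloor$ with offset $T$, and break ties as in Section 4.4, but use new rules for the children.

Let $v$ have offset $t>0$. Negative offsets are symmetric, and a node with offset zero has no children. The children of $v$ are those neighbors $v+x$, not yet in $\mathcal T$, that are covered by the following rules.

- If $t>t_0$, call $v$ *large*. Neighbors with $-t/2\le x<0$ get the label $v$ and are called *supports*. Those with $0<x<t/4$ get the label $v-t/4$ and are called *reversed*. Those with $t/4\le x\le t$ get the label $v+t$.
- If $t\le t_0$, call $v$ *small*. Neighbors with $0<x\le t$ get the label $v+t$.

A child of a large node has offset of size at most $3|t|/4$. Descendants of a small node are small and lie between that node and its label. So the construction stays in $[v_0-4T,v_0+4T]$. We process all large nodes first.

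**Properties of the tree.** Say that a large node *succeeds* if it has at most $2K$ children and more supports than reversed children. Large nodes have depth at most $\log_{4/3}K$. So, up to the first failure, the number of discovered nodes is at most
$$(2K)^{2+\log_{4/3}K}\le s^\delta,$$
where $\delta>0$ can be made arbitrarily small by the choice of $c$.

Given the past, the numbers of supports and reversed children are binomial, with means $\mu|t|/2+o(1)$ and $\mu|t|/4+o(1)$. Since $\mu|t|>(\log s)/10$, Chernoff's bound shows that a node fails with probability at most $s^{-c'}$, for an absolute $c'>0$. Take $\delta<\min\{c',1/50\}$. Then w.h.p. all large nodes succeed.

The descendants of a small node are reached by monotone paths in an interval of length at most $t_0$. Their expected number is at most $(1+\mu)^{t_0}\le s^{1/10}$. So w.h.p. $|\mathcal T|\le s^{1/5}$.

Now reveal the remaining pairs. Since $\mu|\mathcal T|^2\to0$, w.h.p. $\mathcal T$ is an induced tree.

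A reversed node $v$ has offset $t$ with $|t|\ge t_0/4$. If it is small and $t>0$, its pairs with $[v-t,v)\setminus\mathcal T$ were unrevealed. It has no neighbor in this set with probability at most $2s^{-1/40}$. There are at most $s^\delta$ reversed nodes. So w.h.p. every such node has a neighbor in this set, and symmetrically for $t<0$.

**Stability.** An edge from $v\in\mathcal T$ to a node outside $\mathcal T$ is forward, because all neighbors between $v$ and $z_v$ belong to $\mathcal T$. Edges with both ends outside $\mathcal T$ are forward too. So the backward edges are exactly those joining a reversed node to its parent. In particular, nodes with offset zero have no backward edge and cannot gain.

Let $v$ have offset $t>0$. Suppose that $v$ is reversed, and that its parent $u$ has offset $-t'$. Then $u-t'/4<v<u$ and $t<t'/2$, so $z_u=u-t'<v-t$. The reversed children of $v$, if any, have the label $v-t/4$. Thus all backward edges at $v$ lead downward, and no upward move gains.

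If $v$ is large, a downward move that corrects a backward edge must cross all its supports. These are at least as numerous as its reversed children and its parent together. If $v$ is small, its only possible backward edge leads to its parent. To correct it, $v$ must cross a neighbor in $[v-t,v)\setminus\mathcal T$, which costs one. In both cases there is no gain.

Negative offsets are symmetric, so the ranking is $0$-stable. The root has displacement at least $T-|\mathcal T|\ge T/2$. ∎
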